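# HIT PROBABILITIES AND FACET AREAS IN RANDOM METHODS FOR IDENTIFYING NONREDUNDANT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hit-and-run method identifies a constraint as nonredundant when a random ray strikes its facet. The stopping rule of Smith and Telgen assumes that the stationary hit probability $p$ of a facet equals its share $\sigma$ of the surface area. This is false in general, and we determine how far it can fail. For hypersphere directions, $\sigma^2/\pi\le p\le C\sigma\ln^2(e/\sigma)$ for every part of the boundary of every polytope, with $C$ independent of the dimension. Both orders are attained. If the ratio of diameter to inradius is at most $\kappa$, the worst value of $\sigma/p$, over all dimensions and all facets with $\sigma\ge\delta$, is

$$\exp\Big((1+o(1))\sqrt{2\ln\kappa\,\ln(1/\delta)}\Big)$$

as $\kappa$ and $\ln(1/\delta)/\ln\kappa$ tend to infinity. For coordinate directions, $p$ can be of order $\sigma^2$ even when $\kappa$ is bounded. A valid stopping rule follows, in terms of the spectral gap and the starting distribution.

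## 1. INTRODUCTION

Boneh and Golan [1979] and Smith and Telgen [1981] proposed to find the nonredundant constraints of a linear system by drawing random chords of the feasible region. Smith and Telgen also gave a rule for stopping once all facets of a prescribed size have probably been found. It rests on their Theorem 1, which asserts that the hit points become uniform on the boundary.

That assertion does not hold, and later work went in other directions. Berbee et al. [1987] proved that the interior points become uniform and used a Bayesian stopping rule. Caron, Hlynka and McDonald [1992] treated the hit probabilities as free parameters. Boender et al. [1991] obtained uniform boundary points from different algorithms. The convergence rate of the interior points has been studied closely (Lovász and Vempala [2006], Kook and Vempala [2026]), but a convergence rate does not tell how much probability a facet receives in the limit.

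The closest geometric work is that of Abas [2026]. He studies the mean chord length from a boundary point, which is proportional to the density of the hit points. Among convex bodies with $C^1$ boundary he shows that it is constant only for balls. In dimensions above two he adds a stability estimate whose constant depends on the dimension.

Here we ask what the area of a facet does guarantee about its hit probability. Aiming from the facet at an inscribed ball gives a bound that deteriorates exponentially with the dimension. We know of no earlier bound that is free of the dimension.

Section 2 shows that, for hypersphere directions, the hit probability is always at least a constant times the square of the share of area. When the ratio of diameter to inradius is bounded, the exponent 2 improves to $1+o(1)$ as the share tends to zero. The proof examines the sections through a boundary point along a nested sequence of random subspaces. That section ends with a stopping rule for the actual, dependent sequence of iterations.

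Section 3 constructs test problems on which the bounds for hit probabilities are attained, including the constant $\sqrt2$ in the exponent above. It also shows that coordinate directions do not enjoy the improved exponent. The conclusion lists what remains open.

## 2. THE ALGORITHM AND ITS HIT PROBABILITIES

Let $S\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedron with nonempty interior. Let $V$ be its volume, $r$ its inradius, and $\nu=\nu(y)$ its outer unit normal at $y\in\partial S$. Boundary points on more than one facet have total area zero and are ignored. We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the measure of a set in the relevant dimension. For Borel sets $A\subset\partial S$ put

$$\sigma(A)=\frac{|A|}{|\partial S|},\qquad \mu=\frac{V}{|\partial S|},\qquad \kappa=\frac{\operatorname{diam}S}{r}.$$

We call $\sigma(A)$ the *share* of $A$ and $\kappa$ the *aspect ratio* of $S$. Dividing $S$ into cones over its facets, and covering it by prisms of height $r$ over its facets, gives $r/n\le\mu\le r$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

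Starting from an interior point $X^0$, the algorithm repeats the following for $k=0,1,\dots$

**Step 1:** Draw a direction $D^k$, independently of the past.

**Step 2:** Find the chord of $S$ through $X^k$ parallel to $D^k$, and record the constraints at its ends.

**Step 3:** Draw $X^{k+1}$ uniformly from that chord.

Smith and Telgen consider three variants. In (a), the direction is uniform on the hypersphere. In (b), it is uniform on $\{\pm e_1,\dots,\pm e_n\}$. Variant (c) moves as (b) does, but records the constraints hit in all $2n$ coordinate directions. The uniform distribution on $S$ is stationary for each.

For $d\ne0$, let $p_d(A)$ be the probability that the ray in direction $d$ from a uniform point of $S$ hits $A$. The *hit probability* $p(A)$ is the average of $p_d(A)$ over the direction. Thus only the forward end of each chord is counted.

Put $L(y,d)=\max\{t\ge0:y-td\in S\}$. The map $(y,t)\mapsto y-td$ has Jacobian $|\nu\cdot d|$, so

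$$p_d(A)=\frac1V\int_A(\nu\cdot d)_+L(y,d)\,dy. \tag{2.1}$$

In variant (a) we may take the direction to be a standard normal vector $g$. Then

$$p(A)=\int_A\frac{h}{\mu}\,d\sigma,\qquad h(y)=E\big[(\nu\cdot g)_+L(y,g)\big]. \tag{2.2}$$

Uniformity would mean $h\equiv\mu$. The reversal argument of Smith and Telgen shows that two consecutive hit points have a symmetric joint law, but this does not make their marginal law uniform.

We first treat a single direction. Define

$$N_d(A)=\int_A(\nu\cdot d)_+\,dy,\qquad N_d=N_d(\partial S)=\frac12\int_{\partial S}|\nu\cdot d|\,dy,\qquad s_d=\frac{N_d(A)}{N_d}.$$

**Lemma 1:** For every $A$ and $d$, we have $\ s_d^2/2\le p_d(A)\le s_d\ln(e/s_d)$.

**Proof:** For $t\ge0$ let

$$v(t)=|S\cap(S+td)|=\int_{\partial S}(\nu\cdot d)_+\big(L(y,d)-t\big)_+\,dy .$$

By the Brunn–Minkowski inequality $v$ is log-concave. Since $v(0)=V$ and $v'(0+)=-N_d$, we get the classical bound $v(t)\le Ve^{-tN_d/V}$ (compare Schmuckenschläger [1992]). By (2.1),

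$$p_d(A)\le s_d\,tN_d/V+e^{-tN_d/V}.$$

Taking $tN_d/V=\ln(1/s_d)$ proves the upper bound, the case $s_d=0$ being trivial. Applied to the complement of $A$, the upper bound gives

$$p_d(A)\ge s_d+(1-s_d)\ln(1-s_d)\ge s_d^2/2. \qquad ■$$

**Theorem 2:** In variant (a), every set $A$ of share $\sigma>0$ satisfies

$$\frac{\sigma^2}{\pi}\le p(A)\le C\sigma\ln^2\frac e\sigma. \tag{2.3}$$

**Proof:** Scale so that $|\partial S|=1$. Then $EN_g(A)=\sigma/\sqrt{2\pi}$ and $EN_g^2\le1/4$. By the Cauchy–Schwarz inequality,

$$\frac{\sigma^2}{2\pi}=(E[s_gN_g])^2\le\frac14Es_g^2 .$$

The lower bound now follows from Lemma 1.

For the upper bound let $0<t\le1$. If $N_g\le t$, then $|\nu\cdot g|\le4t$ on at least half of the boundary. Hence

$$1\{N_g\le t\}\le2\int_{\partial S}1\{|\nu(y)\cdot g|\le4t\}\,dy .$$

Each event on the right has probability at most $8t/\sqrt{2\pi}$. Given that event, $|\nu'\cdot g|$ has mean at most $4t+1\le5$ for every unit vector $\nu'$. It follows that

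$$P(N_g\le t)\le7t,\qquad E\big[N_g(A)\,1\{N_g\le t\}\big]\le35t\sigma .$$

Thus each range $t/2<N_g\le t$ contributes at most $70\sigma$ to $Es_g$. At most $1+\log_2(1/\sigma)$ such ranges cover $(\sigma,1]$. The ranges $N_g\le\sigma$ and $N_g>1$ contribute at most $7\sigma$ and $\sigma$. So $Es_g\le s^*$, where $s^*=\min\{1,C\sigma\ln(e/\sigma)\}\ge\sigma$.

The function $s\ln(e/s)$ is concave and increasing on $[0,1]$. Lemma 1 therefore gives $p(A)\le s^*\ln(e/s^*)\le s^*\ln(e/\sigma)$. ■

**Theorem 3:** Let $F$ be a facet of share $\sigma$. In variant (b), $p(F)\ge\sigma^2/n$. In variant (c), an iteration from a uniform point identifies $F$ with probability at least $2\sigma^2$.

**Proof:** Let $a$ be the normal of $F$, and choose $d_k=\pm e_k$ with $a\cdot d_k\ge0$. Then $\sum_kN_{d_k}(F)^2=|F|^2$, while $\sum_kN_{d_k}^2\le|\partial S|^2/4$ by the Cauchy–Schwarz inequality. Hence some $k$ has $s_{d_k}\ge2\sigma$, and Lemma 1 gives $p_{d_k}(F)\ge2\sigma^2$. Variant (b) uses this direction with probability $1/(2n)$, and variant (c) always examines it. ■

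For the rest of this section we consider variant (a) and bring in the aspect ratio. Translate and scale so that the unit ball about the origin is a largest ball in $S$. Then

$$\mu\le1,\qquad \|y\|\le\kappa,\qquad \nu(y)\cdot y\ge1\quad(y\in\partial S). \tag{2.4}$$

Let $g_1,g_2,\dots$ be independent standard normal vectors in $\mathbb R^n$, and let $G_i$ be the matrix with columns $g_1,\dots,g_i$. The corresponding section of $S$ through $y$ is

$$\Theta_i(y)=\{\theta\in\mathbb R^i:y-G_i\theta\in S\}.$$

We shall show that a small value of $h(y)$ makes many of these sections small at once, and that few boundary points can have this property. The next lemma is known (compare Schechtman [1989]). Its proof uses the rotation argument of Maurey and Pisier (Pisier [1986]).

**Lemma 4:** There is $C_0\ge1$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be piecewise linear and 1-Lipschitz, and let $i\ge2$. With probability at least $1-2^{-i}/100$,

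$$|f(G_i\theta)-f(G_i\theta')|\le C_0\sqrt i\quad\text{for all unit vectors }\theta,\theta'.$$

**Proof:** Join $\theta'$ to $\theta$ by a unit speed great circle arc $\theta_t$ of length $\phi\le\frac\pi2\|\theta-\theta'\|$. The increment equals $\int_0^\phi\nabla f(G_i\theta_t)\cdot G_i\dot\theta_t\,dt$. For each $t$, the vectors $G_i\theta_t$ and $G_i\dot\theta_t$ are independent and standard normal. By Jensen's inequality, the moment generating function of the increment at $\lambda$ is at most $e^{\lambda^2\phi^2/2}$.

The increments are therefore subgaussian with respect to Euclidean distance. The entropy integral of the unit sphere in $\mathbb R^i$ is $O(\sqrt i)$. Dudley's inequality (Vershynin [2018], Theorem 8.1.6) then bounds the largest increment by $C(\sqrt i+t)$ with probability at least $1-2e^{-t^2}$. Take $t=2\sqrt i$. ■

Set

$$u=\ln(e\kappa),\qquad C_1=(80e^2C_0)^2,\qquad \Lambda=C_1\kappa u. \tag{2.5}$$

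**Lemma 5:** Let $i\ge2$ and $\Lambda^{i+1}h(y)\le\tau\le1$. With probability at least $1-2^{-i}/50$, every $\theta\in\Theta_i(y)$ has $\|\theta\|\le\tau$.

**Proof:** Let $\psi(x)=\min\{t\ge0:x\in tS\}$, and put

$$f(v)=\frac{\psi(y-\tau v)-1}{\tau},\qquad \varepsilon=\frac1{4C_0\kappa u},\qquad s=\varepsilon C_0\sqrt i=\frac{\sqrt i}{4\kappa u}.$$

The function $f$ is convex and piecewise linear. It is 1-Lipschitz because $S$ contains the unit ball.

We first show that $f\le s$ is a rare event. Consider the cone

$$\mathcal C=\{v\ne0:(\nu\cdot v)_+L(y,v)\ge\tau/\Lambda\}.$$

By Markov's inequality, $P(g\in\mathcal C)\le\Lambda h(y)/\tau\le\Lambda^{-i}$. Suppose that $f(v)\le s$, and let $y'=(y-\tau v)/(1+2s\tau)$. Then

$$\psi(y')\le\frac{1+s\tau}{1+2s\tau}<1,\qquad y-y'=\frac{\tau}{1+2s\tau}(v+2sy).$$

In particular $y'\in S$. Using $\nu\cdot y'\le\psi(y')\,\nu\cdot y$, (2.4) and $\tau\le1$, we get

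$$\nu\cdot(y-y')\ge\frac{s\tau}{1+2s\tau}\ge\frac{\min\{s\tau,1\}}3\ge\frac{\tau}{12\kappa u}\ge\frac\tau\Lambda .$$

Thus $f(v)\le s$ implies $v+2sy\in\mathcal C$.

Now fix $\theta$ with $1/2\le\|\theta\|\le1$, and put $a=2sy/\|\theta\|$. By (2.4), $\|a\|\le\sqrt i/u$. The vector $G_i\theta$ is distributed as $\|\theta\|g$. Hölder's inequality, with exponent $2u$ on the exponential factor, gives

$$
\begin{aligned}
P\big(f(G_i\theta)\le s\big)&\le P(g+a\in\mathcal C)=E\big[1_{\mathcal C}(g)\,e^{a\cdot g-\|a\|^2/2}\big]\\
&\le\Lambda^{-i(1-1/(2u))}e^{u\|a\|^2}\le\Big(\frac{e^2}{\sqrt{C_1}\,\kappa u}\Big)^i .
\end{aligned}\tag{2.6}
$$

The last step uses $u\ge1$ and $(\kappa u)^{1/(2u)}\le e$.

Next we show that a large section makes this event occur for many $\theta$. Let

$$U=\{\theta:1/2\le\|\theta\|\le1,\ f(G_i\theta)\le s\}.$$

Suppose that the event of Lemma 4 holds and that $\Theta_i(y)$ has a point of norm greater than $\tau$. Since $\Theta_i(y)$ is convex and contains $0$, there is a unit vector $\theta_0$ with $f(G_i\theta_0)\le0$. Then $f(G_i\theta)\le C_0\sqrt i$ on the unit sphere, and by convexity on the unit ball. Convexity also gives

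$$f\big(G_i((1-\varepsilon)\theta_0+\varepsilon\theta)\big)\le\varepsilon C_0\sqrt i=s\qquad(\|\theta\|\le1).$$

As $\varepsilon\le1/4$, the set $U$ contains a ball of radius $\varepsilon$. By (2.6) and Markov's inequality for $|U|$, this has probability at most

$$\varepsilon^{-i}\Big(\frac{e^2}{\sqrt{C_1}\,\kappa u}\Big)^i=20^{-i}\le\frac{2^{-i}}{100}.$$

Adding the exceptional probability in Lemma 4 completes the proof. ■

**Theorem 6:** In variant (a), for every integer $j\ge2$,

$$\sigma\{y:h(y)\le\mu\Lambda^{-j-1}\}\le\Lambda^{-(j-1)(j-2)/2}. \tag{2.7}$$

Consequently every set $A$ of share $\sigma>0$ satisfies

$$p(A)\ge\frac{\sigma}{2\Lambda^4}\exp\Big(-\sqrt{2\ln\Lambda\,\ln(2/\sigma)}\Big). \tag{2.8}$$

**Proof:** Let $A_j$ be the set in (2.7), and put $\tau_i=\mu\Lambda^{i-j}$ for $2\le i\le j$. Let $R$ be the random set of boundary points $y$ such that, for each of these $i$, the section $\Theta_i(y)$ lies in the ball of radius $\tau_i$ about $0$. By Lemma 5, $P(y\notin R)\le1/100$ for each $y\in A_j$.

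If $j>n$, every $\Theta_j(y)$ contains a line. Then $R$ is empty, and so is $A_j$. We may therefore assume $j\le n$.

For $y\in A_j$, the Cauchy–Schwarz inequality gives

$$E\big[(\nu\cdot g_1)_+1\{y\in R\}\big]\ge\frac1{\sqrt{2\pi}}-\frac1{10\sqrt2}>0.3 .$$

Integrating over $A_j$,

$$0.3\,|A_j|\le EN_{g_1}(R). \tag{2.9}$$

To bound $N_{g_1}(R)$, fix $G_j$ and use coordinates $x=G_j\theta+z$, with $z$ orthogonal to $g_1,\dots,g_j$. Put $\Delta=\det(G_j^TG_j)^{1/2}$, and let $S'$ be the projection of $S$ onto the space of $z$, with $|S'|=1$ if $j=n$. Lines parallel to $g_1$ are labeled by $(\theta_2,\dots,\theta_j,z)$. On the part of $\partial S$ where $\nu\cdot g_1>0$, the label determines the point, and

$$(\nu\cdot g_1)\,dy=\Delta\,d\theta_2\cdots d\theta_j\,dz .$$

Let $\Omega_i$ be the projection of $R$ onto the coordinates $(\theta_i,\dots,\theta_j,z)$, so that $\Omega_{j+1}\subset S'$. If $y,y'\in R$ have the same image in $\Omega_{i+1}$, then $y-y'=G_i\theta$ for some $\theta\in\Theta_i(y)$. Their $i$th coordinates therefore differ by at most $\tau_i$. Fubini's theorem gives $|\Omega_i|\le\tau_i|\Omega_{i+1}|$, and hence

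$$N_{g_1}(R)\le\Delta|\Omega_2|\le\tau_2\cdots\tau_j\,\Delta|S'|. \tag{2.10}$$

We now use standard facts on mixed volumes (Schneider [2014], Chapters 5 and 7). First,

$$\Delta|S'|=\frac{n!}{(n-j)!}\,\mathsf V\big(S[n-j],[0,g_1],\dots,[0,g_j]\big).$$

A mixed volume is linear in the support function of each argument. The mean support function of $[0,g]$ is that of $(2\pi)^{-1/2}B$, where $B$ is the unit ball. Finally, the Aleksandrov–Fenchel inequality shows that $W_i=\mathsf V(S[n-i],B[i])$ is a log-concave sequence. As $W_0=V$ and $W_1=V/(n\mu)$, we have $W_j\le V(n\mu)^{-j}$. Therefore

$$E\big[\Delta|S'|\big]\le n^j(2\pi)^{-j/2}W_j\le(2\pi)^{-j/2}V\mu^{-j}.$$

Since $\tau_2\cdots\tau_j=\mu^{j-1}\Lambda^{-(j-1)(j-2)/2}$, inequalities (2.9) and (2.10) yield

$$0.3\,|A_j|\le(2\pi)^{-j/2}\,|\partial S|\,\Lambda^{-(j-1)(j-2)/2}.$$

This proves (2.7), because $(2\pi)^{-j/2}<0.3$.

For (2.8), take $j=2+\big\lceil\sqrt{2\ln(2/\sigma)/\ln\Lambda}\,\big\rceil$. Then $A_j$ has share at most $\sigma/2$. Applying (2.2) to $A\setminus A_j$ gives $p(A)\ge\frac12\sigma\Lambda^{-j-1}$, which implies (2.8). ■

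Define the *inflation factor*

$$I(\delta,\kappa)=\sup\frac{\sigma(F)}{p(F)},$$

where $p$ refers to variant (a). The supremum is over all facets $F$ of share at least $\delta$, in polytopes of any dimension with aspect ratio at most $\kappa$. Theorems 2 and 6 give

$$I(\delta,\kappa)\le\min\Big\{\frac\pi\delta,\ 2\Lambda^4\exp\sqrt{2\ln\Lambda\,\ln(2/\delta)}\Big\}. \tag{2.11}$$

To obtain a stopping rule we use the standard spectral argument for a walk avoiding a set (see Ajtai, Komlós and Szemerédi [1987]).

**Theorem 7:** In variant (a), let $\gamma$ be the spectral gap of the chain $X^k$. Suppose that the density $f_0$ of $X^0$ relative to the uniform distribution has $L^2$ norm at most $M$. Let $0<\alpha,\delta<1$. With probability at least $1-\alpha$, all facets of share at least $\delta$ are identified within $k$ iterations, provided that

$$k\ge\frac{I(\delta,\kappa)}{\gamma\delta}\ln\frac{M}{\alpha\delta}. \tag{2.12}$$

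**Proof:** Give the oriented chords their stationary distribution. Let $T$ send a function on $S$ to its averages along chords. The transition operator is $T^*T$. Both $T$ and $T^*$ preserve constants and means, and both have squared norm $1-\gamma$ on functions of mean zero.

Let $J$ be multiplication by the indicator that the forward end of the chord misses a given facet $F$. For any square integrable function $\phi$ on chords,

$$\|T^*J\phi\|_2^2\le(1-\gamma)\|J\phi\|_2^2+\gamma(E[J\phi])^2\le(1-\gamma p(F))\|\phi\|_2^2 .$$

Hence $T^*JT$ has norm at most $1-\gamma p(F)$. The probability that $k$ successive forward ends miss $F$ is

$$\langle f_0,(T^*JT)^k1\rangle\le Me^{-k\gamma p(F)}.$$

There are at most $1/\delta$ facets of share at least $\delta$, and each has $p(F)\ge\delta/I(\delta,\kappa)$. Summing over them proves the result. ■

Kook and Vempala [2026] show that $\gamma\ge cr^2/(n^2C_P)$, where $C_P$ is the Poincaré constant of $S$. This refines the bound $\gamma\ge c/(n\kappa)^2$ of Lovász and Vempala [2006]. Combine the latter with (2.11) and $\sqrt{2xy}\le x/(2\epsilon)+\epsilon y$. For every $\epsilon>0$ we find that

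$$K_\epsilon\,n^2\kappa^{K_\epsilon}\,\delta^{-1-\epsilon}\ln(2M/\alpha)$$

iterations suffice, where $K_\epsilon$ depends only on $\epsilon$.

## 3. WORST CASE TEST PROBLEMS

We use four families of polytopes. Problem B concerns the coordinate variants, and the others concern variant (a).

**Problem A (a thin polygon).** Fix $0<t<1$ and put $\phi(x)=\min\{2x,x+t\}$. Let

$$S=\{x\in\mathbb R^2:0\le x_1\le1,\ 0\le x_2\le\epsilon\phi(x_1)\},$$

and let $F$ be the upper edge over $[0,t]$. As $\epsilon\to0$, the horizontal displacement along a ray of any fixed nonhorizontal direction tends to zero. Therefore

$$\sigma(F)\to\frac t2,\qquad p(F)\to\frac{t^2}{2\int_0^1\phi}\le t^2. \tag{3.1}$$

So the lower bound in (2.3) has the right order, already for edges of polygons.

**Problem B (a corner that no axis enters).** For $0<t\le1/2$ let

$$S=\{x\in\mathbb R^2:x_1\le2x_2,\ x_2\le2x_1,\ t\le x_1+x_2\le1\}.$$

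The aspect ratio is bounded, and the edge $F$ on $x_1+x_2=t$ has share of order $t$. An axis-parallel chord that meets $F$ lies in $[0,2t]^2$. From a uniform point, variants (b) and (c) therefore identify $F$ with probability $O(t^2)$. The exponent in Theorem 3 thus cannot be improved by bounding $\kappa$.

The factor $1/n$ in that theorem is also needed. A large facet of a thin axis-parallel box has share near $1/2$, and its hit probability in variant (b) is $1/(2n)$.

**Problem C (part of a rim).** Let $\chi(a)$ be the hit probability of a given side of length $a$ in a $1\times a$ rectangle. The function $\chi$ is increasing. From distance $x\ge a$, the side subtends an angle of at least $\arctan(a/x)\ge\pi a/(4x)$. Hence $\chi(a)\ge(a/8)\ln(1/a)$ for $a<1$.

Fix a large $t$. Let $z$ range over the simplex $\{z\in\mathbb R^m:z\ge0,\ \sum z_i\le H\}$, put $\phi(z)=mz_1/H$, and define

$$S=\{(x_1,x_2,z):0\le x_1\le1,\ 0\le x_2\le e^{-t}\phi(z)\},\qquad A=S\cap\{x_1=0,\ \phi\ge t\}.$$

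Let $H\to\infty$, and then $m\to\infty$. In the first limit, the change of $z/H$ along almost every ray tends to zero, so the ray behaves as in a $1\times e^{-t}\phi(z)$ rectangle. The facets over the boundary of the simplex have vanishing share. In the second limit, $\phi$ at a uniform $z$ tends, with its moments, to a standard exponential variable. For that variable $E[\phi\,1\{\phi\ge t\}]=(t+1)e^{-t}$. Thus in the limit

$$\sigma(A)=\frac{(t+1)e^{-2t}}{2+2e^{-t}},\qquad p(A)\ge(t+1)e^{-t}\chi(te^{-t}).$$

It follows that $p(A)/\sigma(A)\ge t(t-\ln t)/4$, while $\ln(1/\sigma(A))\sim2t$. So the upper bound in (2.3) has the right order for boundary sets.

**Problem D (narrow cones at separated scales).** Let $q\ge3$ and $w\ge1$ be integers, let $\beta\ge8$, and put

$$n=w(q+1),\qquad\rho=(4/\beta)^q,\qquad t_i=\rho^{\,w+1-i}\quad(1\le i\le w).$$

Choose a polytope $Z\subset\mathbb R^q$ between the balls of radii 1 and 2 about the origin. Define

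$$Q=\{(x,z)\in\mathbb R\times\mathbb R^q:0\le x\le\beta,\ z\in(x/\beta)Z\},$$

$$S=\Big\{(x_i,z_i)_{i\le w}\in Q^w:\sum_ix_i/t_i\ge\beta\Big\}.$$

Let $F$ be the facet on which the last constraint is tight.

**Lemma 8:** In Problem D the aspect ratio is at most $4\beta\sqrt w$, and

$$\sigma(F)\ge\frac{\rho^{\,n(w+1)/2}}{2n\beta\,(2w)^n},\qquad\frac{\sigma(F)}{p(F)}\ge\frac{\rho^{-w}}{2\beta n^3}. \tag{3.2}$$

**Proof:** The polytope $S$ contains the ball of radius $1/2$ whose center has every block equal to $(\beta-\frac12,0)$. Its diameter is at most $2\beta\sqrt w$. This bounds the aspect ratio, and it gives $\mu\ge1/(2n)$ and $|\partial S|\le2n|Q|^w$.

The projection of $F$ along the $x_1$ axis contains

$$\frac{t_1}2Z\times\prod_{i\ge2}\frac{t_i}{2w}Q .$$

Indeed, at such points the equation of $F$ gives $\beta t_1/2\le x_1\le\beta t_1$. Since $|Z|\ge|Q|/\beta$, we obtain

$$|F|\ge\beta^{-1}|Q|^w\prod_{i=1}^w\Big(\frac{t_i}{2w}\Big)^{q+1}.$$

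The first inequality in (3.2) follows.

For the second, fix $y=(x_i,z_i)_i\in F$, so that $x_i\le\beta t_i$ and $\|z_i\|\le2t_i$. Write $g=(\xi_i,\eta_i)_i$ in blocks, and let $L=L(y,g)$. From $y-Lg\in Q^w$ we get

$$L\|\eta_i\|\le4t_i+2L|\xi_i|/\beta .$$

Let $\mathcal E_i$ be the event $\|\eta_i\|\le4|\xi_i|/\beta$. Outside $\mathcal E_i$ we have $L\le8t_i/\|\eta_i\|$. Bounding the density of $\eta_i$ by $(2\pi)^{-q/2}$ gives

$$P(\mathcal E_i)\le\rho\,\frac{\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2+1)}\le\rho .$$

The event $\mathcal E_i$ depends only on the direction of block $i$, which is independent of the length of that block and of all other blocks. So $\mathcal E_1,\dots,\mathcal E_{i-1}$ and $\|g\|/\|\eta_i\|$ are mutually independent. By the Cauchy–Schwarz inequality, this ratio has mean at most $\sqrt{n/(q-2)}\le\sqrt n$.

Split according to the first $\mathcal E_i$ that fails. If none fails, use $\|g\|L\le\operatorname{diam}S$. Then

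$$h(y)\le E\big[\|g\|L\big]\le8\sqrt n\sum_{i=1}^wt_i\rho^{i-1}+2\beta\sqrt w\,\rho^w\le\beta n^2\rho^w .$$

Now apply (2.2) and $\mu\ge1/(2n)$. ■

**Theorem 9:** The inflation factor has the following properties.

(i) With no bound on the aspect ratio, $1/(4\delta)\le I(\delta,\infty)\le\pi/\delta$ for $0<\delta<1/2$.

(ii) If $\kappa\to\infty$ and $\ln(1/\delta)/\ln\kappa\to\infty$, then

$$\ln I(\delta,\kappa)=(1+o(1))\sqrt{2\ln\kappa\,\ln(1/\delta)} .$$

(iii) For each fixed $\kappa\ge32$, $\ln I(\delta,\kappa)$ is of exact order $\sqrt{\ln(1/\delta)}$ as $\delta\to0$.

**Proof:** The upper bounds follow from Theorem 2 and (2.11), since $\ln\Lambda\sim\ln\kappa$ as $\kappa\to\infty$. The lower bound in (i) follows from (3.1) on letting $t$ decrease to $2\delta$.

For (ii), fix $w$ and take Problem D with

$$\beta=\frac{\kappa}{4\sqrt w},\qquad q=\Big\lfloor\frac1{w+1}\sqrt{\frac{2\ln(1/\delta)}{\ln\kappa}}\Big\rfloor .$$

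Both tend to infinity, and $\ln(1/\rho)\sim q\ln\kappa$. The first inequality in (3.2) gives

$$\ln\frac1{\sigma(F)}\le(1+o(1))\frac{w(w+1)}2q^2\ln\kappa=(1+o(1))\frac w{w+1}\ln\frac1\delta .$$

Hence $\sigma(F)\ge\delta$ eventually. The second inequality gives

$$\ln\frac{\sigma(F)}{p(F)}\ge(1-o(1))\,wq\ln\kappa=(1-o(1))\frac w{w+1}\sqrt{2\ln\kappa\,\ln(1/\delta)} .$$

Since $w$ is arbitrary, (ii) follows.

For (iii), take $w=1$ and $\beta=8$. Then (3.2) gives $\ln(1/\sigma(F))\le Cq^2$ and $\ln(\sigma(F)/p(F))\ge q\ln2-O(\ln q)$. Choose $q=\lfloor\sqrt{\ln(1/\delta)/C}\rfloor$. ■

Table 1 collects the guarantees for a facet of share $\sigma$.

| Variant | Every polytope | Fixed, sufficiently large bound on $\kappa$, as $\sigma\to0$ |
|---|---|---|
| (a) | $\sigma^2/\pi$ | $\sigma\exp\big(-O(\sqrt{\ln(1/\sigma)})\big)$ |
| (b) | $\sigma^2/n$ | exponent 2 remains |
| (c) | $2\sigma^2$ | exponent 2 remains |

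*Table 1: Lower bounds on the probability of identification in one iteration from a uniform point*

Smith and Telgen found the coordinate variants faster on their problems. Problem B shows that the comparison of hit probabilities can go the other way by an unbounded factor, even for well proportioned quadrilaterals.

## 4. CONCLUSION

The area of a facet does not determine its hit probability, but for hypersphere directions it controls that probability in every dimension. In the worst case a facet of share $\delta$ loses a factor of order $1/\delta$. Under a fixed bound $\kappa\ge32$ on the aspect ratio, the worst loss is smaller than every power of $1/\delta$ and larger than every power of $\ln(1/\delta)$ as $\delta\to0$.

Three questions remain open. We have not found the best constant in Theorem 9(i). Part (ii) is a worst case over all dimensions, and it leaves undetermined the exact power of $\kappa$ that is lost when $\ln(1/\delta)/\ln\kappa$ stays bounded. Finally, the sharpness results concern hit probabilities. We do not claim that the iteration count (2.12), which also contains the spectral gap, is optimal.
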